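\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,fullpage}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue,linktocpage]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{openproblem}{Open Problem}

\newcommand{\D}{\mathsf{D}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\Cert}{\mathsf{C}}
\newcommand{\bs}{\mathsf{bs}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bool}{\{0,1\}}
\DeclareMathOperator{\dom}{dom}
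\DeclareMathOperator{\score}{score}

\title{A Round-Preserving Derandomization Theorem for Total Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For total Boolean functions, the deterministic, randomized and quantum query complexities are polynomially related. The simulations behind this fact are highly sequential, even when the simulated algorithm asks its queries in a few parallel rounds. We study the following question:
\begin{quote}\itshape
What does it cost to remove randomness from a query algorithm without making it more adaptive?
\end{quote}
Our main result is that the cost is quasi-polynomial. If a total function has a randomized or quantum algorithm with $r$ rounds of $q\ge r$ queries, then for every constant $\eps>0$ it has a deterministic algorithm with $(1+\eps)r$ rounds of $2^{O(\log^3 q)}$ queries. As a bound in terms of $q$, this is optimal up to a factor $O((\log\log q)^2)$ in the exponent, even if the number of rounds may grow by any constant factor.

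We also settle the two ends of the trade-off. With no additional round, the worst-case cost is $q^{r/2\pm O(1)}$ for every fixed $r$, and the gap can be exponential when $r$ grows. With a fixed polynomial number of queries, a constant number of rounds may have to become $q^{1-\delta}$, for any $\delta>0$. The latter refutes a conjecture of Carolan, Gilani and Vempati.
\end{abstract}

\tableofcontents
\clearpage

\section{Introduction}

Canonne and Gur~\cite{CG17} measure the adaptivity of a query algorithm by its number of \emph{rounds}: the queries come in batches, and each batch may depend on the answers to the earlier ones. They prove that the resulting hierarchy of property testers is strict. At the heart of their proof is a statement about decision trees. An iterated address function is easy for a deterministic algorithm with enough rounds, and hard for a randomized algorithm with one round fewer. Thus randomness cannot always make up for a missing round.

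This leaves open whether randomness can \emph{ever} make up for one, in a way that a moderate number of extra queries cannot. For promise problems, such as those of property testing, sampling already saves an unbounded number of queries, so the question has nothing to do with rounds. For \emph{total} functions it is a question about rounds alone. Indeed, Nisan~\cite{Nis91} showed that randomness saves at most a polynomial number of queries on such functions, and Beals et al.~\cite{BBCMW01} showed the same for quantum computation.

Both theorems read one certificate after another. An algorithm that runs in three rounds may thus be turned into one that runs in polynomially many. When latency is the scarce resource, this discards what made the algorithm useful, and we are led to ask:
\begin{quote}\itshape
Can randomized and quantum algorithms for total functions be made deterministic while keeping both their queries and their rounds under control?
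\end{quote}
For a single round the answer is positive~\cite{Mon10}. Carolan, Gilani and Vempati~\cite[Conjecture~7]{CGV24} conjectured that a polynomial loss in both resources always suffices, and pointed out that this is open for randomized algorithms as well.

\subsection{Our Results}

For a total function $f\colon\bool^n\to\bool$, let $\D_r(f)$, $\R_r(f)$ and $\Q_r(f)$ be the least number of queries \emph{per round} with which an $r$-round deterministic, randomized or quantum algorithm computes $f$ (see Section~\ref{sec:def}). We have $\Q_r(f)\le\R_r(f)\le\D_r(f)$. Our main result says that the number of rounds can be almost preserved at a quasi-polynomial price, independent of $n$, and that this price cannot be avoided.

\begin{theorem}[Almost the same rounds]\label{thm:main}\leavevmode
\begin{enumerate}[(i)]
\item Let $q\ge r\ge2$ and $\eps\in(0,1]$. Every total $f$ with $\Q_r(f)\le q$ satisfies
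\[
\D_{\lfloor(1+\eps)r\rfloor}(f)\le 2^{O(\eps^{-1}\log^2q\,\log r)}\le 2^{O(\eps^{-1}\log^3 q)}.
\]
\item Fix an integer $\alpha\ge1$. For all large $q$ there are $r\le q$ and a total $f$ with $\R_r(f)\le q$ and
\[
\D_{\alpha r}(f)\ge 2^{\Omega(\log^3q/(\log\log q)^2)}.
\]
\end{enumerate}
\end{theorem}

If not even one round may be added, the price grows with $r$. For fixed $r$ we determine its exponent up to an additive constant: it is $r/2\pm3$.

\begin{theorem}[Exactly the same rounds]\label{thm:same}
There is an absolute constant $c_0>0$ such that the following holds.
\begin{enumerate}[(i)]
\item For all $q,r\ge1$, every total $f$ with $\Q_r(f)\le q$ satisfies $\D_r(f)=O\big((600r^4q)^{\lfloor r/2\rfloor+3}\big)$.
\item For all $q\ge r\ge5$ there is a total $f$ with $\R_r(f)\le q$ and
\[
\D_r(f)\ge\frac1r\Big(\frac{c_0\,q}{r^8\log^2q}\Big)^{\lfloor(r-3)/2\rfloor}.
\]
\item For infinitely many $n$ there are $r=O(\log n)$ and a total $f$ on $n$ bits with $\R_r(f)\le(\log n)^{O(1)}$ and $\D_r(f)=\Omega(n/\log^5n)$.
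\end{enumerate}
\end{theorem}

At the other end, we may insist on polynomially many queries and pay in rounds. The classical simulation turns a constant-round algorithm into one with $O(q)$ rounds (Fact~\ref{fact:known}). This turns out to be essentially the best possible.

\begin{theorem}[Polynomially many queries]\label{thm:poly}
For all constants $\alpha\ge1$ and $\delta\in(0,1)$ there is a constant $r$ such that, for all large $q$, some total $f$ has $\R_r(f)\le q$ and $\D_{\lceil q^{1-\delta}\rceil}(f)>q^{\alpha}$.
\end{theorem}

In particular, the conjecture of~\cite{CGV24} fails, and it fails already for classical randomness. Finally, when the simulated algorithm is quantum, allowing the simulator to toss coins improves our upper bounds by at most a constant factor in the exponent, up to the gaps already present above.

\begin{theorem}[Randomized simulators]\label{thm:quantum}
Theorem~\ref{thm:main}(ii) and Theorem~\ref{thm:poly} also hold with $(\Q,\R)$ in place of $(\R,\D)$. So does Theorem~\ref{thm:same}(ii), with the exponent halved and with $1/(2r)$ in place of $1/r$.
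\end{theorem}

All our results concern query complexity only; we do not bound running time. The separating functions use hash functions that are obtained by the probabilistic method. Two questions remain.

\begin{openproblem}[The last logarithms]
Is the optimal exponent in Theorem~\ref{thm:main} exactly $\Theta(\log^3q)$? Section~\ref{sec:misc} relates this to a game on intervals.
\end{openproblem}

\begin{openproblem}[A half or a quarter]
For fixed $r$, the largest exponent separating $\R_r$ from $\Q_r$ on total functions lies between $r/4-O(1)$ and $r/2+O(1)$. What is it?
\end{openproblem}

\subsection{Previous Work}

The deterministic and randomized measures that we compare are those of~\cite[Section~4.2]{CG17}, up to conventions. Our separating functions are built on the pointer chasing problem used there and, in communication complexity, in~\cite{NW93}.

Jeffery, Magniez and de Wolf~\cite{JMW17} compared the numbers of rounds of deterministic and quantum algorithms with the \emph{same} number $p$ of queries per round. They proved a polynomial relation for total functions when $p$ is polynomially smaller than the block sensitivity. The work closest to ours is~\cite{CGV24}, which uses cheat sheets~\cite{ABK16} to show that this relation fails for larger $p$, and which gives polynomial separations between $\D_2$, $\R_2$ and $\Q_2$. Those gaps disappear when the weaker algorithm gets polynomially more queries per round, which is what prompted the conjecture above. As with cheat sheets, we keep our functions total by making the fast algorithm's guesses verifiable.

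Our simulation uses the hybrid argument of Bennett et al.~\cite{BBBV97}. Our separations use the list-decoding view of extractors (see, e.g.,~\cite{TZ04}), and the quantum one also uses Simon's algorithm~\cite{Sim97}.

\paragraph{Rounds in other settings.}
With a linear number of comparisons per round, finding a maximum takes $\Theta(\log\log n)$ rounds deterministically~\cite{Val75} and $O(1)$ rounds with randomness~\cite{Rei85}. Girish et al.~\cite{GSTW24} prove a quantum round hierarchy for partial functions. Blanc et al.~\cite{BDST26} study the classical simulation of bounded-round quantum algorithms on most inputs, whereas we require correctness on all inputs. Constant-round quantum advantage for total functions in communication complexity is shown in~\cite{HL26}.

\subsection*{Organization}
Sections~\ref{sec:prelim} and~\ref{sec:def} fix notation and the model. Section~\ref{sec:sim} proves the upper bounds, and Section~\ref{sec:sep} proves the separations. Section~\ref{sec:misc} explains why the two arguments match.

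\section{Preliminaries}\label{sec:prelim}

We use the following notation.
\begin{itemize}
\item Logarithms are binary unless a base is shown. For integers $s<t$, we write $(s,t]=\{s+1,\dots,t\}$.
\item A \emph{restriction} $\rho$ assigns bits to a set $\dom\rho\subseteq[n]$ of variables. Two restrictions are \emph{consistent} if they agree wherever both are defined.
\item A \emph{$b$-certificate} of $f$ is a restriction that forces $f=b$. The certificate complexity $\Cert(f)$ is the least $C$ such that every input is consistent with a certificate on at most $C$ variables. We write $\bs(f)$ for the block sensitivity.
\end{itemize}

\paragraph{Concentration.}
Let $S$ be a sum of $N$ random variables in $[-1,1]$ that fall into independent groups, each group being a sample without replacement from a finite population. By Hoeffding~\cite[Theorems~2 and~4]{Hoe63} and their proofs, $\E e^{\tau(S-\E S)}\le e^{\tau^2N/2}$ for all $\tau$. Hence, for $\gamma>0$,
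\begin{equation}\label{eq:hoeffding}
\Pr[S-\E S\ge\gamma N]\le e^{-\gamma^2N/2}.
\end{equation}
The same bound holds for independent variables.

\section{Decision Trees with Bounded Adaptivity}\label{sec:def}

\begin{definition}[Rounds and width]
A deterministic algorithm with $r$ \emph{rounds} and \emph{width} $q$ queries $r$ successive sets of at most $q$ input bits, choosing each set from the earlier answers, and then outputs a bit. A randomized algorithm is a distribution over such algorithms.

A quantum algorithm with $r$ rounds and width $q$ measures the state $U_rO_xU_{r-1}\cdots O_xU_0|0\rangle$. The unitaries $U_j$ do not depend on $x$. The unitary $O_x$ applies $|i,b\rangle\mapsto|i,b\oplus x_i\rangle$ to each of $q$ query registers, where $0\le i\le n$ and $x_0=0$, and it leaves the workspace unchanged.

Randomized and quantum algorithms must be correct with probability at least $2/3$ on every input. The least widths with which $f$ can be computed in $r$ rounds are $\D_r(f)$, $\R_r(f)$ and $\Q_r(f)$.
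\end{definition}

An algorithm with $r$ rounds is called $(r-1)$-round-adaptive in~\cite{CG17}, where queries are counted in total. The total and the width differ by a factor of at most $r$. We need one known fact.

\begin{fact}\label{fact:known}
If $f$ is total and $\Q_r(f)\le q$, then $\bs(f)=O(r^2q)$ \cite[Theorem~10]{JMW17}, and so $\Cert(f)\le\bs(f)^2=O(r^4q^2)$ \cite{Nis91}. Moreover, $f$ has a deterministic algorithm with $\bs(f)$ rounds and width $\Cert(f)$ (\cite{BBCMW01}; see \cite[Theorem~11]{JMW17}).
\end{fact}

We shall run quantum algorithms on an input that changes between rounds. In the \emph{mixed run} on $x^1,\dots,x^r\in\bool^n$, round $j$ uses $O_{x^j}$. Let $\psi_j$ be the state just before round $j$, and let $\omega_j(i)$ be the probability that $i$ appears in some query register when $\psi_j$ is measured. Then $\sum_{i\in[n]}\omega_j(i)\le q$, and $\omega_j$ depends only on $x^1,\dots,x^{j-1}$.

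\begin{lemma}[Hybrid argument, after~\cite{BBBV97}]\label{lem:hybrid}
Consider the mixed run of an $r$-round algorithm for $f$ on $x^1,\dots,x^r$. Suppose that $f(y^0)\ne f(y^1)$ and that, for every $j$, both $y^0$ and $y^1$ agree with $x^j$ outside a set $N_j\subseteq[n]$. Then
\[
X:=\sum_{j=1}^r\sum_{i\in N_j}\omega_j(i)\ge\frac1{144r}.
\]
\end{lemma}
\begin{proof}
Let $y\in\{y^0,y^1\}$. Let $\varphi_j$ be the final state when the first $j$ rounds use $x^1,\dots,x^j$ and the others use $y$. The oracles $O_y$ and $O_{x^j}$ agree on basis states that query no element of $N_j$. Therefore
\[
\|\varphi_j-\varphi_{j-1}\|=\|(O_{x^j}-O_y)\psi_j\|\le2\Big(\sum_{i\in N_j}\omega_j(i)\Big)^{1/2}.
\]
By Cauchy--Schwarz, the final state on $y$ is within $2\sqrt{rX}$ of that of the mixed run. The acceptance probabilities on $y^0$ and $y^1$ thus differ by at most $4\sqrt{rX}$, and they must differ by at least $1/3$.
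\end{proof}

\section{A Round-Preserving Simulation}\label{sec:sim}

In this section we prove Theorem~\ref{thm:main}(i) and Theorem~\ref{thm:same}(i). Both follow from a single lemma, which simulates $r$ rounds by $L\ge r$ rounds given a suitable way of grouping $L$ steps into $r$ blocks.

An \emph{$r$-partition} of $L$ is a sequence of integers $0=t_0<t_1<\dots<t_r=L$. We call $t_1,\dots,t_{r-1}$ its \emph{cuts}, and put $t_{r+1}=L$. An interval $(s,t]\subseteq(0,L]$ is \emph{short} if at most one cut lies strictly between $s$ and $t$. Equivalently, $(s,t]\subseteq(t_{j-1},t_{j+1}]$ for some $j\in[r]$.

\begin{definition}[Trap]
A random $r$-partition of $L$ is an \emph{$(h,\eta)$-trap} if the following holds for every $u\in[L]$ and all reals $y_u,\dots,y_L$ with $y_L-y_u>h$. With probability at least $1-\eta$, some short interval $(s,t]\subseteq(u,L]$ has $y_t-y_s>1$.
\end{definition}

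\begin{lemma}[Simulation Lemma]\label{lem:sim}
Let $f$ be total, and let $q,C,h$ and $L\ge r$ be integers with $q,C,r\ge1$ and $h\ge0$. Suppose that $\Q_r(f)\le q$, that $\Cert(f)\le C$, and that some random $r$-partition of $L$ is an $(h,\frac1{4C})$-trap. Then
\[
\D_L(f)\le3C\,(600L^4q)^{h+1}.
\]
\end{lemma}

\subsection{High-Level Overview}

We argue by contraposition. If $\D_L(f)$ is large, then an adversary can keep $f$ undetermined for $L$ rounds by inventing answers as the queries arrive. We want to fool an algorithm whose input is fixed in advance. There are three steps.
\begin{enumerate}
\item We turn the adversary into a random process that ignores the algorithm. It reveals variables in $L$ steps and ends with two certificates of opposite values. At every step, each variable is very unlikely to be both left unrevealed and used by these certificates.
\item We cannot write all revealed values into the input, since sampling would detect values that belong to later steps. Instead we follow, for each variable, the conditional probability that the final certificates use it. Apart from the variables of the first block, we write a value only if this martingale \emph{jumps} by a large factor within a short interval. Jumps are rare, so the algorithm does not notice the future ones.
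\item The certificates must be among the variables that jump. For each of their variables, the martingale climbs from a tiny value to $1$. A trap ensures that a large part of this climb takes place in a short interval.
\end{enumerate}

\subsection{An Adversary That Does Not Listen}

\begin{lemma}\label{lem:process}
Let $f$ be total, with $\Cert(f)\le C$ and $\D_L(f)>W\ge1$. There is a random sequence of restrictions $\emptyset=\rho_0\subseteq\rho_1\subseteq\dots\subseteq\rho_L$ with the following properties, where $\cF_t$ denotes the history $(\rho_0,\dots,\rho_t)$.
\begin{enumerate}[(i)]
\item The restriction $\rho_L$ determines a $0$-certificate $\xi^0$ and a $1$-certificate $\xi^1$. Each is consistent with $\rho_L$ and has at most $C$ variables.
\item The set $Z=\dom\xi^0\cup\dom\xi^1$ satisfies $\Pr[i\in Z\setminus\dom\rho_t\mid\cF_{t-1}]\le2C/W$ for all $i\in[n]$ and $t\in[L]$.
\end{enumerate}
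\end{lemma}
\begin{proof}
Call $\rho$ \emph{$d$-hard} if $f|_\rho$ has no deterministic algorithm with $d$ rounds and width $W$. The empty restriction is $L$-hard. By induction on $d$, we define a $d$-step process starting from each $d$-hard restriction. If $\rho$ is $0$-hard, then $f|_\rho$ is not constant, and we fix two certificates as in~(i).

Let $\rho$ be $d$-hard, with $d\ge1$. For each $(d-1)$-hard $\rho'\supseteq\rho$, put $v_{\rho'}(i)=\Pr[i\in Z\setminus\dom\rho']$, where $Z$ comes from the process already defined for $\rho'$. Note that $\sum_iv_{\rho'}(i)\le2C$.

Given a distribution $\mu$ on $[n]$, let $S=\{i:\mu(i)\ge1/W\}$, so that $|S|\le W$. Some extension $\rho'$ of $\rho$ to $\dom\rho\cup S$ is $(d-1)$-hard, since otherwise querying $S$ would start a $d$-round algorithm for $f|_\rho$. The vector $v_{\rho'}$ vanishes on $S$, so $\sum_i\mu(i)v_{\rho'}(i)\le2C/W$.

By the minimax theorem, there is a distribution on the $(d-1)$-hard extensions $\rho'$ with $\E\,v_{\rho'}(i)\le2C/W$ for all $i$ at once. We take it as the first step from $\rho$, and continue with the process for $\rho'$.
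\end{proof}

\subsection{Writing Down the Surprises}

\begin{proof}[Proof of Lemma~\ref{lem:sim}]
Put $\Lambda=600L^4q$, $W=3C\Lambda^{h+1}$ and $\theta=2C/W$, so that $\Lambda\theta<\Lambda^{-h}$. Suppose that $\D_L(f)>W$. Draw the process of Lemma~\ref{lem:process} and, independently, a partition $t_0<\dots<t_r$ from the trap. Define
\[
p_t(i)=\Pr[i\in Z\mid\cF_t].
\]
Let $M_0=[n]$. For $j\in[r]$, let $M_j$ be the set of variables $i$ for which at least one of the following holds:
\begin{enumerate}[(a)]
\item $p_t(i)>\Lambda p_s(i)$ for some $t_{j-1}\le s<t\le t_{j+1}$;
\item $i\notin\dom\rho_t$ and $p_t(i)>\Lambda\theta$ for some $t\in(t_{j-1},t_j]$.
\end{enumerate}
For $j\in[r]$, set
\[
N_j=M_j\cup\dots\cup M_r,\qquad V_j=\bigcup_{l=1}^{j}\big(M_{l-1}\cap\dom\rho_{t_l}\big).
\]
Let $x^j$ be the input that equals $\rho_{t_j}$ on $V_j$ and is $0$ elsewhere. Given the partition, $M_{l-1}$ is determined by $\cF_{t_l}$. Hence $x^j$ is determined by $\cF_{t_j}$.

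The first claim says that membership in $N_j$ cannot be foreseen.

\begin{claim}\label{cl:rare}
For every fixed partition and all $i,j$, we have $\Pr[i\in N_j\mid\cF_{t_{j-1}}]\le2L^2/\Lambda$.
\end{claim}
\begin{proof}
The sequence $p_t(i)$ is a nonnegative martingale. Markov's inequality gives $\Pr[p_t(i)>\Lambda p_s(i)\mid\cF_s]\le1/\Lambda$ for $s<t$. (If $p_s(i)=0$, then $p_t(i)=0$ almost surely.) Next, Lemma~\ref{lem:process}(ii) says that
\[
\E\big[p_t(i)\cdot\mathbf 1\{i\notin\dom\rho_t\}\mid\cF_{t-1}\big]\le\theta,
\]
so the event in~(b) for a given $t$ has probability at most $1/\Lambda$ given $\cF_{t-1}$.

The event $i\in N_j$ is a union of at most $\binom{L+1}2+L\le2L^2$ events of these two kinds. For each of them, the time on which we conditioned is at least $t_{j-1}$.
\end{proof}

The second claim says that the certificates are accounted for.

\begin{claim}\label{cl:covered}
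With probability at least $1/2$, we have $Z\subseteq V_r\cup M_r$.
\end{claim}
\begin{proof}
Fix an outcome of the process that has positive probability, and fix $i\in Z$. Then $p_t(i)>0$ for all $t$, and $p_L(i)=1$. Since $|Z|\le2C$, it suffices to show that $i\in V_r\cup M_r$ with probability at least $1-\frac1{4C}$ over the partition.

Let $u$ be the last time at which $i\notin\dom\rho_u$. If $u=0$, then $i\in V_1$. Assume now that $u\ge1$. It is enough to find $j\in[r]$ such that $i\in M_j$ and either $j=r$ or $t_{j+1}>u$. Indeed, for $j<r$ this gives $i\in M_j\cap\dom\rho_{t_{j+1}}\subseteq V_r$.

If $p_u(i)>\Lambda\theta$, then the index $j$ with $u\in(t_{j-1},t_j]$ works, by~(b). Otherwise, the numbers $y_t=\log_\Lambda p_t(i)$ satisfy $y_L-y_u>h$. With probability at least $1-\frac1{4C}$, the trap provides $j$ and an interval $(s,t]\subseteq(u,L]\cap(t_{j-1},t_{j+1}]$ with $p_t(i)>\Lambda p_s(i)$. Then $i\in M_j$ by~(a), and $t_{j+1}\ge t>u$.
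\end{proof}

Take an algorithm for $f$ with $r$ rounds and width $q$, and consider its mixed run on $x^1,\dots,x^r$. Let $X=\sum_j\sum_{i\in N_j}\omega_j(i)$. Given the partition, $\omega_j$ is determined by $\cF_{t_{j-1}}$. Thus Claim~\ref{cl:rare} gives
\begin{equation}\label{eq:small}
\E X\le 2rqL^2/\Lambda.
\end{equation}

Now suppose that $Z\subseteq V_r\cup M_r$. For $b\in\bool$, let $y^b$ be $x^r$ overwritten by $\xi^b$, so that $f(y^b)=b$. We check that $y^b$ agrees with $x^j$ outside $N_j$. On $V_j$ both inputs equal $\rho_L$, because $\xi^b$ is consistent with $\rho_L$. Outside $V_j$ the input $x^j$ is $0$, while $y^b$ can be nonzero only on
\[
(V_r\cup Z)\setminus V_j\subseteq(V_r\setminus V_j)\cup M_r\subseteq N_j.
\]
So Lemma~\ref{lem:hybrid} applies, and $X\ge1/(144r)$.

By Claim~\ref{cl:covered}, it follows that $\E X\ge1/(288r)$. Together with~\eqref{eq:small} this yields $\Lambda\le576r^2L^2q$, which contradicts the choice of $\Lambda$.
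\end{proof}

\subsection{Setting the Traps}

With no spare rounds there is only one partition to use.

\begin{proof}[Proof of Theorem~\ref{thm:same}(i)]
Take $L=r$ and $t_j=j$. Every interval of length at most $2$ is short. For $u\ge1$, the interval $(u,r]$ splits into at most $\lfloor r/2\rfloor$ such intervals. Hence this partition is an $(\lfloor r/2\rfloor,0)$-trap. Apply Lemma~\ref{lem:sim} with $C=O(r^4q^2)$, as given by Fact~\ref{fact:known}.
\end{proof}

With spare rounds, we merge steps at random and at all scales. We first record that a long climb has many parts.

\begin{observation}\label{obs:greedy}
Suppose that $y_L-y_u>2k$. Then either $y_t-y_{t-1}>1$ for some $t\in(u,L]$, or there are $u=s_0<s_1<\dots<s_k\le L$ with $y_{s_{l+1}}-y_{s_l}>1$ for all $l<k$.
\end{observation}
\begin{proof}
Assume that no single step rises by more than $1$. Let $s_{l+1}$ be the first $t>s_l$ with $y_t>y_{s_l}+1$. By induction $y_{s_l}\le y_u+2l$, so $s_{l+1}$ exists for every $l<k$.
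\end{proof}

\begin{lemma}\label{lem:trap}
Let $r\ge2$, let $\eps,\eta\in(0,1]$, and let $L=\lfloor(1+\eps)r\rfloor$. Some random $r$-partition of $L$ is an $(h,\eta)$-trap with $h=O(\eps^{-1}\log r\,\log(2/\eta))$.
\end{lemma}
\begin{proof}
Put $H=\lceil\log L\rceil+1$ and $p=\eps/(8H)$. A \emph{window} is an interval $(j2^l,(j+2)2^l]$, for integers $j,l$ with $0\le l<H$ and $0\le j2^l<L$. Pick each window independently with probability $p$. Erase those points of $\{1,\dots,L-1\}$ that lie strictly between the endpoints of a picked window.

A point can be erased by at most $2H$ windows. The expected number of erased points is therefore at most $2HpL\le\eps r/2$. Condition on the event that at most $\eps r$ points are erased, which has probability at least $1/2$. Then at least $r-1$ points survive, and we take the first $r-1$ as the cuts.

Let $k=\lceil(2/p)\ln(2/\eta)\rceil$ and $h=2k$. Intervals of length $1$ are always short. By Observation~\ref{obs:greedy}, it remains to show that among any $k$ disjoint intervals, one is short with probability at least $1-\eta$.

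Assign to $(s,t]$ the window with $2^{l-1}<t-s\le2^l$ and $j=\lfloor s/2^l\rfloor$. This window contains $(s,t]$, so $(s,t]$ is short if the window is picked. Disjoint intervals with the same window have their left endpoints in $[j2^l,(j+1)2^l)$, more than $2^{l-1}$ apart, so there are at most two of them. Thus at least $k/2$ distinct windows are assigned. After conditioning, the probability that none is picked is at most $2e^{-pk/2}\le\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Since $r\le q$, Fact~\ref{fact:known} allows $C=q^{O(1)}$, and also $600L^4q=q^{O(1)}$. Lemma~\ref{lem:trap} with $\eta=\frac1{4C}$ gives $h=O(\eps^{-1}\log r\log q)$. Lemma~\ref{lem:sim} then gives $\D_L(f)\le q^{O(h)}$.
\end{proof}

\section{Total Functions for Which Randomness Saves Rounds}\label{sec:sep}

In this section we prove all the lower bounds. They come from one construction, which is driven by the following combinatorial object.

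\begin{definition}[Ladder system]
Let $k\ge1$. A \emph{$k$-ladder} on $L$ is a sequence of integers $I=(i_0,\dots,i_{k+1})$ with $0\le i_0<\dots<i_{k+1}\le L$. Its \emph{rungs} are the $k+1$ intervals $(i_j,i_{j+1}]$ for $0\le j\le k$, and its \emph{span} is $|I|=i_{k+1}-i_0$. A \emph{ladder system} $\cI$ is a nonempty set of $k$-ladders on $L$. Its \emph{weight} is $w=L+\sum_{I\in\cI}|I|$.

Suppose that one rung is selected from each ladder. A walker starts at position $0$. It may move backwards for free, step from $i$ to $i+1$ at cost $1$, or jump from $i$ to $i'+1$ at cost $2$ if $(i,i']$ is a selected rung. The \emph{crossing time} of $\cI$ is the least $T$ such that, for every selection, the walker can reach $L$ at cost at most $T$.
\end{definition}

\begin{lemma}[Separation Lemma]\label{lem:sep}
Let $\cI$ be a system of $k$-ladders on $L$, with weight $w$ and crossing time $T$. Let $K\ge2$ be a power of two. There are total functions $f$ and $g$ on $O(k^3wK^k\log K)$ bits such that
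\begin{enumerate}[(i)]
\item $\R_{T+1}(f)$ and $\Q_{T+1}(g)$ are $O(k^7wK\log^2(wK))$; yet
\item $\D_L(f)\ge K^k/L$ and $\R_L(g)\ge K^{k/2}/(2L)$.
\end{enumerate}
\end{lemma}

\subsection{High-Level Overview}

We start from a chain of pointers that takes $L+1$ rounds to follow, and add \emph{tests}. A test requires one entry of a huge table to have a prescribed sign. The sign is a hash of the pointers in the first rung of a ladder. The address of the entry has $k$ digits, which are hashes of the pointers in the $k$ later rungs.

The tests are useless to a deterministic algorithm. By the time the sign is known, the algorithm has seen a negligible part of the table, and an adversary answers every later query with the right sign.

A fixed input cannot behave in this way. Consider the fraction of tests that pass when the hashes of the first $j$ rungs take their true values and the others are random. It starts at $1/2$, and on a $1$-input it ends at $1$. So it increases noticeably at some rung. Few candidates for the pointers in that rung would cause such an increase, and sampling finds all of them. The algorithm tries these candidates in parallel, and so crosses the rung in two rounds, however long it is.

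\subsection{The Construction}

The hash functions are given by a standard probabilistic argument. Call $h\colon\Sigma^d\to Y$ \emph{balanced} if, for every fixing of the first $d-1$ symbols, a uniform last symbol gives a uniform element of $Y$.

\begin{lemma}\label{lem:hash}
Suppose that $|Y|$ divides $|\Sigma|=2^\lambda$, where $\lambda\ge1$. Let $\mathcal G$ be a set of at most $2^\mu$ functions $Y\to[-1,1]$, where $\mu\ge1$. Let $\gamma>0$, and let $m\ge4\lambda d/\gamma^2$ and $\ell\ge4\mu/\gamma^2$ be integers. There are balanced $h_1,\dots,h_m\colon\Sigma^d\to Y$ such that, for all $\phi_1,\dots,\phi_m$ in the convex hull of $\mathcal G$, fewer than $\ell$ strings $u\in\Sigma^d$ satisfy
\begin{equation}\label{eq:score}
\frac1m\sum_{t=1}^m\Big(\phi_t(h_t(u))-\E_{y\in Y}\,\phi_t(y)\Big)\ge\gamma.
\end{equation}
\end{lemma}
\begin{proof}
Choose the $h_t$ independently and uniformly among the balanced functions. If the conclusion fails, then for some set $U$ of $\ell$ strings, the average over $u\in U$ of the left side of~\eqref{eq:score} is at least $\gamma$. This average is linear in $(\phi_1,\dots,\phi_m)$, so we may take every $\phi_t$ in $\mathcal G$.

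Fix $U$ and the $\phi_t$. Group the values $h_t(u)$ by $t$ and by the first $d-1$ symbols of $u$. The groups are independent. Each is a sample without replacement from a population that contains all elements of $Y$ equally often. By~\eqref{eq:hoeffding}, the average is at least $\gamma$ with probability at most
\[
e^{-\gamma^2m\ell/2}\le e^{-(\lambda d\ell+\mu m)}.
\]
There are at most $2^{\lambda d\ell+\mu m}$ choices of $U$ and the $\phi_t$, so a union bound finishes the proof.
\end{proof}

\paragraph{Parameters.}
Write $K=2^\kappa$, $\nu=k\kappa$, $\lambda=\nu+1$ and $\Sigma=\bool^\lambda$. Set
\[
\gamma=\frac1{3(k+1)},\qquad m_I=\frac{4\lambda|I|}{\gamma^2},\qquad\ell=\frac{4(K+\lambda)}{\gamma^2}.
\]
Let $Y_0=\{\pm1\}\times\F_2^\nu$, and let $\mathcal G_0$ consist of the $2^\lambda$ functions $(\sigma,s)\mapsto\pm\sigma(-1)^{v\cdot s}$ with $v\in\F_2^\nu$. For $1\le j\le k$, let $Y_j=\F_2^\kappa$, and let $\mathcal G_j$ consist of all $2^K$ functions $Y_j\to\{\pm1\}$. For every $I\in\cI$ and $0\le j\le k$, we apply Lemma~\ref{lem:hash} to $\mathcal G_j$ and fix, once and for all, functions
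\[
h_{I,j,t}\colon\Sigma^{i_{j+1}-i_j}\to Y_j\qquad(t\in[m_I]).
\]

\paragraph{The input.}
The input has two parts, both written in binary.
\begin{itemize}
\item \emph{Pointers.} There is a table $P_0$ with one entry in $\Sigma$, whose index we call $a_0$, and there are tables $P_1,\dots,P_L\colon\Sigma\to\Sigma$. They define a path by $a_{i+1}=P_i(a_i)$ for $0\le i\le L$. The \emph{segment} of a rung $(i,i']$ is $(a_{i+1},\dots,a_{i'})$.
\item \emph{Signs.} For every $I\in\cI$ and $t\in[m_I]$ there are tables $A_{I,t},B_{I,t}\colon\F_2^\nu\to\{\pm1\}$.
\end{itemize}
As $\sum_Im_I=O(k^2\lambda w)$, the input has $O(k^2\lambda w2^\nu)=O(k^3wK^k\log K)$ bits.

\paragraph{The functions.}
For $z=(z_0,\dots,z_k)\in Y_0\times\dots\times Y_k$, write $z_0=(\sigma,s)$ and $c=(z_1,\dots,z_k)\in\F_2^\nu$. Define
\[
G_{I,t}(z)=\begin{cases}\sigma A_{I,t}(c)&\text{for the function }f,\\ \sigma A_{I,t}(c)B_{I,t}(c+s)&\text{for the function }g.\end{cases}
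\]
Let $z^{I,t}$ be the point whose $j$th coordinate is $h_{I,j,t}$ applied to the segment of the $j$th rung of $I$. Denote its sign, shift and address by $\sigma_{I,t}$, $s_{I,t}$ and $c_{I,t}$. Test $(I,t)$ \emph{passes} if $G_{I,t}(z^{I,t})=1$.

Each of $f$ and $g$ equals $1$ if all its tests pass and the first bit of $a_{L+1}$ is $1$, and equals $0$ otherwise. Both functions are total.

\subsection{The Upper Bound: Every Ladder Has a Shortcut}

\begin{proof}[Proof of Lemma~\ref{lem:sep}(i)]
Fix an input, a ladder $I$ and an index $0\le j\le k$. For $t\in[m_I]$ and $y\in Y_j$, let
\[
\phi_t(y)=\E\,G_{I,t}\big(z^{I,t}_0,\dots,z^{I,t}_{j-1},y,z_{j+1},\dots,z_k\big),
\]
where $z_{j+1},\dots,z_k$ are uniform. For a candidate segment $u$, let $\score_{I,j}(u)$ be the left side of~\eqref{eq:score}, with $m=m_I$ and $h_t=h_{I,j,t}$.

\begin{claim}\label{cl:score}
For all $I$ and $j$, fewer than $\ell$ candidates have score at least $\gamma$. If all tests pass, then every ladder has a rung whose true segment has score at least $3\gamma$.
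\end{claim}
\begin{proof}
For the first part, we check that $\phi_t$ lies in the convex hull of $\mathcal G_j$. This is clear for $j\ge1$. For $j=0$ and the function $g$, dropping subscripts,
\[
\phi_t(\sigma,s)=\sigma\,\E_c[A(c)B(c+s)]=\sum_v\widehat A(v)\widehat B(v)\,\sigma(-1)^{v\cdot s}.
\]
By Cauchy--Schwarz and Parseval, $\sum_v|\widehat A(v)\widehat B(v)|\le1$. This suffices, as $\mathcal G_0$ is closed under negation. For $f$, use the same formula with $B\equiv1$.

For the second part, the scores of the $k+1$ true segments of $I$ telescope to
\[
\frac1{m_I}\sum_t\big(G_{I,t}(z^{I,t})-\E_z\,G_{I,t}(z)\big).
\]
The factor $\sigma$ makes each expectation $0$. So the sum is $1=3\gamma(k+1)$.
\end{proof}

\paragraph{Forming a list.}
Suppose that $a_1,\dots,a_{i_j}$ are known, and hence so are $z_0^{I,t},\dots,z_{j-1}^{I,t}$. In one round we estimate all the values $\phi_t(y)$ for $(I,j)$ to within $\gamma/2$, each by an average of $S$ independent signs.
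\begin{itemize}
\item For $j\ge1$, we sample $z_{j+1},\dots,z_k$ and evaluate $G_{I,t}$, separately for each of the $K$ values of $y$.
\item For $j=0$ and the function $f$, we only need the mean of $A_{I,t}$, which we sample.
\item For $j=0$ and the function $g$, define $F\colon\F_2\times\F_2^\nu\to\{\pm1\}$ by $F(0,\cdot)=A_{I,t}$ and $F(1,\cdot)=B_{I,t}$. With one quantum query, Fourier sampling returns $(b,v)$ with probability $\widehat F(b,v)^2$. For every $s$,
\[
\E\,(-1)^{b+v\cdot s}=\E_x[F(x)F(x+(1,s))]=\E_c[A_{I,t}(c)B_{I,t}(c+s)].
\]
So the same $S$ Fourier samples serve for all $(\sigma,s)$.
\end{itemize}
Over all $I$, $j$ and $t$, there are $O(k^2\lambda w(kK+2^\lambda))$ quantities to estimate, and they are determined by the input. By~\eqref{eq:hoeffding}, some $S=O(k^2(\lambda+\log w))$ makes all estimates accurate with probability at least $2/3$.

The \emph{list} of $(I,j)$ consists of the candidates whose estimated score is at least $2\gamma$. We discard it if it has $\ell$ or more members. Accurate estimates give every score to within $\gamma$. In that case no list is discarded, by Claim~\ref{cl:score}, and every candidate of score at least $3\gamma$ is listed.

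\paragraph{The algorithm.}
The \emph{frontier} is the largest $i$ such that $P_0(a_0),\dots,P_{i-1}(a_{i-1})$ have all been read. The algorithm then knows $a_1,\dots,a_i$ with certainty. In each of the first $T$ rounds it does the following in parallel, where $i$ is the current frontier.
\begin{enumerate}[(1)]
\item It reads $P_i(a_i)$, if $i\le L$.
\item It forms the list of every pair $(I,j)$ with $i_j\le i$ that has not yet been handled.
\item For every list formed in the previous round, and every candidate $(u_{i_j+1},\dots,u_{i_{j+1}})$ on it, it reads $P_{i_j}(a_{i_j})$ and all $P_l(u_l)$ with $l\in(i_j,i_{j+1}]$.
\end{enumerate}
If the frontier is then below $L$, it outputs $0$. Otherwise it reads $P_L(a_L)$ and all tested entries in one more round, and outputs the exact value of the function.

\paragraph{Correctness.}
The algorithm never errs on a $0$-input. On a $1$-input, assume that the estimates are accurate. Using Claim~\ref{cl:score}, select from each ladder a rung whose true segment has score at least $3\gamma$.

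Let $(i,i']$ be a selected rung, and suppose that the frontier is at least $i$ after $\tau$ rounds. The list of this rung is formed by round $\tau+1$, and its true segment is tried by round $\tau+2$. This moves the frontier to at least $i'+1$. By induction, the frontier after $\tau\le T$ rounds is at least any position that the walker can reach at cost $\tau$. So it is at least $L$ after $T$ rounds.

\paragraph{Query complexity.}
Each pair $(I,j)$ is handled at most once. In total, Step~(2) makes $O(k^2\lambda w\cdot kKS)$ queries and Step~(3) makes $O(\ell\lambda w)$. Everything else takes $O(k^2\lambda w)$. Since $\lambda\le2k\log K$, the sum is $O(k^7wK\log^2(wK))$, which also bounds the width. For $g$, intermediate measurements are deferred in the usual way.
\end{proof}

\subsection{The Lower Bound: Nothing to See}

\begin{proof}[Proof of Lemma~\ref{lem:sep}(ii)]
Consider a deterministic algorithm with $L$ rounds and width $W$. It makes at most $N=LW$ queries. We may assume that it never repeats a query, and we order the queries within each round.

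Draw $a_1,\dots,a_L\in\Sigma$ uniformly and independently. In both parts of the proof we use the following \emph{pointer rule}. In round $i$, a query to a bit of $P_j(v)$ is answered by the corresponding bit of $a_{j+1}$ if $j<i$ and $v=a_j$, and by $0$ otherwise. A query in round $i$ is \emph{premature} if it reads a bit of $P_j(a_j)$ with $j\ge i$. For a ladder $I$, we write $i_1(I)$ for the right endpoint of its first rung.

\paragraph{The function $f$.}
Answer a query to $A_{I,t}$ in round $i$ by $+1$ if $i\le i_1(I)$, and by $\sigma_{I,t}$ otherwise. Answer all queries to $B_{I,t}$ by $+1$. The answers of round $i$ are then determined by $a_1,\dots,a_i$. Hence the queries of round $i$ are determined by $a_1,\dots,a_{i-1}$.

Call a query \emph{bad} if it is premature, or if it reads $A_{I,t}(c_{I,t})$ in a round $i\le i_1(I)$. As the hash functions are balanced, $c_{I,t}$ is uniform in $\F_2^\nu$ and independent of $a_1,\dots,a_{i_1(I)}$. So each query is bad with probability at most $2^{-\nu}$.

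If $N<2^\nu$, then some path gives no bad query. The answers are then consistent with an input that has this path and passes all tests. The entry $P_L(a_L)$ has not been read, so the answers are consistent with both values of $f$. A correct algorithm therefore has $LW\ge2^\nu=K^k$.

\paragraph{The function $g$.}
We use Yao's principle with the following distribution. Let $\beta$ be a uniform bit, and let $a_{L+1}=(\beta,0,\dots,0)$. Set $P_j(a_j)=a_{j+1}$ for all $j$, and set all other pointer entries to zero. Choose each $A_{I,t}$ uniformly, and put
\[
B_{I,t}(c+s_{I,t})=\sigma_{I,t}A_{I,t}(c)\qquad\text{for all }c\in\F_2^\nu.
\]
We call the two entries in this equation \emph{partners}. All tests pass, so $g=\beta$. The sign tables can be generated on demand: an entry gets a fresh random sign, unless its partner has already been read, in which case its value is forced.

Compare this with an ideal experiment that uses the same path and the same supply of fresh signs. There, pointer queries follow the pointer rule. Queries to $A_{I,t}$ and $B_{I,t}$ in rounds $i\le i_1(I)$ always get fresh signs, and later ones are answered as above. The two experiments agree unless, in the ideal one, some query is premature or two partners for some $(I,t)$ are both read by round $i_1(I)$.

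In the ideal experiment the output is independent of $\beta$. Moreover, the queries up to round $i$ are determined by the fresh signs and $a_1,\dots,a_{i-1}$. So each query is premature with probability at most $2^{-\nu-1}$. Since $h_{I,0,t}$ is balanced, $s_{I,t}$ is uniform given $a_1,\dots,a_{i_1(I)-1}$. So each pair of queries forms such a pair of partners with probability at most $2^{-\nu}$. The success probability is therefore at most
\[
\frac12+N2^{-\nu-1}+\binom N22^{-\nu}=\frac12+\frac{N^2}{2^{\nu+1}}.
\]
For this to reach $2/3$, we need $LW=N\ge K^{k/2}/2$.
\end{proof}

\subsection{Choosing the Ladders}

One ladder is enough to save one round.

\begin{proof}[Proof of Theorem~\ref{thm:same}(ii) and (iii)]
Let $L=r$ and $k=\lfloor(r-3)/2\rfloor$, and take the single ladder $(0,2,\dots,2k+2)$. Its weight is at most $2r$. Whichever rung is selected, the jump advances three positions at cost $2$, and ends at a position at most $2k+3\le L$. Hence $T+1\le r$.

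For~(ii), let $K_0=2c_0q/(r^8\log^2q)$. If $K_0<2$, the claimed bound is below $1$, and $f(x)=x_1$ will do. Otherwise let $K$ be the largest power of two with $K\le K_0$. For small enough $c_0$, Lemma~\ref{lem:sep} gives $\R_r(f)\le q$ and $\D_r(f)\ge(K_0/2)^k/r$.

For~(iii), take $K=2$ and $r=2k+3$, and let $k$ grow. Then $2^k\le n=O(k^42^k)$, while $\R_r(f)\le k^{O(1)}$ and $\D_r(f)\ge2^k/r$.
\end{proof}

To save many rounds, we place ladders at all scales.

\begin{lemma}\label{lem:recursive}
For all integers $b>k\ge2$ and $d\ge1$, there is a system of $k$-ladders on $L=b^d$ with weight $w\le2dL\binom b{k+1}$ and crossing time $T\le7k^d-6$.
\end{lemma}
\begin{proof}
For $0\le l\le d$, a \emph{block} of level $l$ is an interval $(e,e+b^l]\subseteq(0,L]$ with $b^l$ dividing $e$. For $l\ge1$, its \emph{grid points} are $e+b^{l-1},e+2b^{l-1},\dots,e+b^l$. For every block of level at least $1$, take all ladders in which $i_0=e$ and $i_1,\dots,i_{k+1}$ are grid points. Each level contributes total span at most $L\binom b{k+1}$, which gives the bound on $w$.

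Fix a selection, and let $T_l$ be the largest cost of crossing a block of level $l$. Thus $T_0\le1$. To cross $(e,e+b^l]$, start from $e_0=e$. Given $e_j$, let $e_j'$ be the largest grid point of the block such that $(e_j,e_j']$ is a selected rung, or $e_j'=e_j$ if there is none. Move to $e_j'$, at cost at most $2$. Stop if $e_j'=e+b^l$. Otherwise cross one block of level $l-1$, to reach $e_{j+1}=e_j'+b^{l-1}$.

By the choice of $e_j'$, the interval $(e_j,e_{j+1}]$ is never a selected rung. So the walk cannot produce $e_{k+1}$, as $(e_0,\dots,e_{k+1})$ would then be a ladder of the system with no selected rung. Hence $T_l\le kT_{l-1}+2(k+1)$. Since $k\ge2$, induction gives $T_l\le7k^l-6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Apply Lemma~\ref{lem:recursive} with
\[
d=\Big\lfloor\frac{\log q}{20\log\log q}\Big\rfloor,\qquad k=\Big\lfloor\frac{d^2}{7\alpha}\Big\rfloor,\qquad b=k+d,
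\]
and put $r=7k^d\ge T+1$. Then $L/k^d=(1+d/k)^d\ge d^2/k\ge7\alpha$, so $L\ge\alpha r$.

Since $b\le\log^2q$, both $L$ and $\binom b{k+1}=\binom b{d-1}$ are at most $b^d\le q^{1/10}$. In particular $r\le q$. Let $K$ be a power of two in $(\sqrt q/2,\sqrt q\,]$. For large $q$, Lemma~\ref{lem:sep} gives $\R_r(f)\le q^{7/10}(\log q)^{O(1)}\le q$ and
\[
\D_{\alpha r}(f)\ge\D_L(f)\ge K^k/L=2^{\Omega(\log^3q/(\log\log q)^2)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Fix the constants $k=\lceil8(\alpha+2)/\delta\rceil$, $d=\lceil4(k+1)/\delta\rceil$ and $r=7k^d$. Apply Lemma~\ref{lem:recursive} with $b=\lceil q^{(1-\delta)/d}\rceil$. Then $\lceil q^{1-\delta}\rceil\le L=O(q^{1-\delta})$ and $\binom b{k+1}=O(q^{\delta/4})$.

Let $K=\Theta(q^{\delta/4})$ be a power of two. The upper bound in Lemma~\ref{lem:sep} is $O(q^{1-\delta/2}\log^2q)$, which is at most $q$ for large $q$. Both lower bounds are at least $K^{k/2}/(2L)=\Omega(q^{\alpha+1})$.
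\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quantum}]
Use $g$ instead of $f$, with the same parameters as above. The only change is that the lower bound $K^k/L$ becomes $K^{k/2}/(2L)$.
\end{proof}

\section{A Concluding Remark: On Traps and Ladders}\label{sec:misc}

Our upper and lower bounds are close because traps and ladder systems are dual to each other. For any numbers of rounds, one of our two lemmas applies, at the loss of a factor $2$ in $r$ and of constant factors in the exponents.

\begin{proposition}
For all integers $2\le r\le L\le q$ and $k\ge1$, at least one of the following holds, with absolute implied constants.
\begin{enumerate}[(i)]
\item Every total $f$ with $\Q_r(f)\le q$ has $\D_L(f)\le q^{O(k)}$.
\item Some total $f$ has $\R_{2r}(f)\le q^{O(1)}$ and $\D_L(f)\ge q^k$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $C=q^{O(1)}$ be an integer bound on the certificate complexity, as given by Fact~\ref{fact:known}. Say that a $k$-ladder \emph{escapes} an $r$-partition of $L$ if none of its rungs is short.

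Suppose first that, for some random partition, every ladder escapes with probability at most $\frac1{4C}$. (This is vacuously so if $k\ge L$.) By Observation~\ref{obs:greedy}, this partition is a $(2k+2,\frac1{4C})$-trap, and Lemma~\ref{lem:sim} gives~(i).

Otherwise, by the minimax theorem, some random ladder escapes each partition with probability more than $\frac1{4C}$. Take $4CL$ independent copies. There are at most $2^L$ partitions and $2^Le^{-L}<1$. So there is a system $\cI$ of weight $q^{O(1)}$ such that every partition is escaped by some ladder of $\cI$.

Fix a selection of rungs in $\cI$, and put $e_0=0$. Let $e_{j+1}$ be the maximum of $e_j+1$ and of all $i'$ for which some selected rung $(i,i']$ has $i\le e_j$. The walker gets from $e_j$ to $e_{j+1}$ at cost at most $2$. Suppose that $e_{r-1}<L$. Then $e_1,\dots,e_{r-1}$ are the cuts of an $r$-partition. No selected rung $(i,i']$ has $i<e_j<e_{j+1}<i'$, so all selected rungs are short and no ladder of $\cI$ escapes. This contradiction shows that the crossing time is at most $2(r-1)$.

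Since $k<L\le q$, Lemma~\ref{lem:sep} with a power of two $K\in[q^2,2q^2)$ gives~(ii).
\end{proof}

\end{document}
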